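\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\CONGEST}{\textsf{CONGEST}}
\newcommand{\LOCAL}{\textsf{LOCAL}}
\newcommand{\alg}[1]{\textsc{#1}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\dist}{dist}

\title{Distance-2 List Coloring in $\tilde O((\log\log n)^{5/3})$ Randomized CONGEST Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that every node of an $n$-node network of maximum degree $\Delta$ has its own list of $\Delta^2+1$ colors, each an $O(\log n)$-bit string. We give a randomized \CONGEST{} algorithm that computes a distance-$2$ coloring from these lists in $O((\log\log n)^{5/3}\log^* n)$ rounds, with high probability. This answers a question of Flin, Halld\'orsson and Nolin. The best published bound was $O(\log^4\log n)$, and it did not allow arbitrary lists. For $\Delta\ge\log^{200}n$, our algorithm takes $O(\log\log n\cdot\log\log\log n)$ rounds. Nodes know $n$ and $\Delta$, and local computation is unrestricted.
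\end{abstract}

\section{Introduction}

A \emph{d2-coloring} of a graph $G=(V,E)$ gives different colors to any two nodes within distance two. It is thus a proper coloring of the square $G^2$. If $G$ has maximum degree $\Delta$, a greedy algorithm finds such a coloring with $\Delta^2+1$ colors. It still does so when each node $v$ must use a color from its own list $L_v$ of $\Delta^2+1$ colors. This list version is our subject.

We work in the \CONGEST{} model. The graph $G$ is the network, its $n$ nodes have distinct $O(\log n)$-bit identifiers, and each edge carries $O(\log n)$ bits per synchronous round. Dropping the limit on message size gives the \LOCAL{} model. Throughout, nodes know $n$ and $\Delta$, have private random bits, and may compute without restriction. Colors are $O(\log n)$-bit strings. \emph{With high probability} (w.h.p.) means with probability $1-n^{-c}$ for any chosen constant $c$.

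Halld\'orsson, Kuhn and Maus~\cite{HKM} showed that a d2-coloring with the common palette $\{1,\dots,\Delta^2+1\}$ can be found in $O(\log\Delta\log n)$ rounds. The bound was lowered to $O(\log n)$ in~\cite{HKMN}, and Flin, Halld\'orsson and Nolin brought it to $O(\log^6\log n)$~\cite{FHN23} and then $O(\log^4\log n)$~\cite{FHN24}. For cluster graphs of large degree, again with a common palette, they achieve $O(\log^*n)$ rounds~\cite{FHN25}.

At distance one, the \CONGEST{} algorithms of~\cite{HNT} take $O(\log^3\log n)$ rounds for $(\Delta+1)$-coloring and $O(\log^5\log n)$ rounds for general lists. In \LOCAL{}, the best published bound is $\tilde O((\log\log n)^{5/3})$. It combines the algorithm of Ghaffari and Grunau~\cite{GG24} with shattering~\cite{BEPS,CLP,GHMN}.

\paragraph{From a common palette to lists.}
Sublogarithmic algorithms color most of a dense cluster in one step, by dealing distinct colors to its nodes~\cite{HKMT,HKNT}. At distance one, a leader can deal out its own list. At distance two, that list has $\Delta^2+1$ entries, while the leader has only $\Delta$ edges. The known d2-coloring algorithms avoid this problem because everybody knows the color space. The list version is posed as an open problem in~\cite{FHN23}, and~\cite{FHN24} notes that it remains untreated for power graphs.

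\paragraph{Why lists?}
In frequency assignment, different transmitters may be allowed different channels. Lists also test whether fast d2-coloring depends on shared knowledge of the colors, since no node can afford to tell a neighbor its list.

\subsection{Contributions}

\begin{theorem}\label{thm:main}
There is a randomized \CONGEST{} algorithm that d2-colors a graph from arbitrary lists of size $\Delta^2+1$ in $O((\log\log n)^{5/3}\log^*n)$ rounds, w.h.p.
\end{theorem}

Even for identical lists this is faster than~\cite{FHN24}, and it matches the \LOCAL{} bound above. It follows from two results, one for each range of degrees.

\begin{theorem}\label{thm:high}
If $\Delta\ge\log^{200}n$, a d2-coloring from lists of size $\Delta^2+1$ can be computed in $O(\log\log n\cdot\log\log\log n)$ \CONGEST{} rounds, w.h.p.
\end{theorem}

\begin{theorem}\label{thm:low}
If $\Delta\le\log^{c}n$ for a constant $c$, a d2-coloring from lists with $|L_v|>\sum_{w\in N(v)}\deg(w)$ can be computed in $O((\log\log n)^{5/3}\log^*n)$ \CONGEST{} rounds, w.h.p.
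\end{theorem}

Our only algorithmic black box is the decomposition in Proposition~\ref{prop:acd}. Two fixed tables (Lemmas~\ref{lem:tapes} and~\ref{lem:family}) come from the probabilistic method, and nodes find them by exhaustive search. Constants are not optimized. We do not treat the shorter lists of Theorem~\ref{thm:low} when $\Delta$ is large.

Section~\ref{sec:high} proves Theorem~\ref{thm:high} and Section~\ref{sec:low} proves Theorem~\ref{thm:low}. Each opens with its main ideas and their sources. Three proofs and our concentration bounds are in the appendix.

\section{Algorithm for Large Degrees}\label{sec:high}

\paragraph{Notation.}
This notation is used in the whole paper. Logarithms are binary, $\ell=\lceil\log\log n\rceil$, and $n$ is sufficiently large. Lists are truncated to at most $\Delta^2+1$ colors. We write $N[v]=N(v)\cup\{v\}$, and $N^2(v)$ for the \emph{d2-neighbors} of $v$, its neighbors in $G^2$. Uncolored nodes are \emph{live}.

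The \emph{palette} $\Psi_v$ of any node $v$ consists of its \emph{free} colors, the colors of $L_v$ not used in $N^2(v)$. The \emph{slack} of $v$ in a set $A$ of live nodes is $|\Psi_v|-|N^2(v)\cap A|$. By default $A$ is the set of all live nodes. Coloring nodes of $A$, and removing them from $A$, never lowers the slack.

A \emph{slot} of $v$ is a pair $(w,u)$ with $w\in N(v)$ and $u\in N[w]\setminus\{v\}$. We call $w$ its \emph{relay} and $u$ its \emph{endpoint}. Node $v$ has $\sum_{w\in N(v)}\deg(w)<|L_v|$ slots, and their endpoints are the d2-neighbors of $v$, possibly repeated. Let $d_v$ count the slots with a live endpoint. For each color $c$, put
\[
z_v(c)=\mathbf 1[c\in L_v]-\#\{\text{slots of $v$ whose endpoint has color $c$}\}.
\]
Then $z_v(c)=1$ if $c$ is free and $z_v(c)\le0$ otherwise. Moreover,
\begin{equation}\label{eq:z}
\sum_c z_v(c)\ge d_v+1,\qquad\text{so}\qquad |\Psi_v|\ge d_v+1\quad\text{and}\quad\|z_v\|_1<2|\Psi_v| .
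\end{equation}
Node $v$ can evaluate a linear function of $z_v$ by describing it to its relays and adding up their replies.

A node \emph{tries} a color by sending it to its relays. It keeps the color if the color is free and no earlier d2-neighbor tries it at the same time. Nodes are ordered by identifier unless we say otherwise.

\subsection{Overview: Dealing Colors Without a Dealer}

We follow the plan of~\cite{HKMT,HKNT}: generate slack, put a few nodes aside, color most of each dense cluster at once, and then exploit the slack. Three ideas make this plan work for lists at distance two.

First, by~\eqref{eq:z}, more than half of the support of $z_v$ consists of free colors. Linear sketches therefore let $v$ sample from its true palette, although no relay knows $L_v$. A similar observation is used to find duplicates in data streams~\cite{JST}.

Second, no list has to be dealt out. We hash the colors into one bucket per node of the cluster. Each node counts its own free colors in its own bucket, and only these counts are shared. A live node is then told a bucket and a position, and reads the color off its own palette. The number of mistakes is governed by the same quantity as the slack.

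Third, the nodes that may end up with slack $o(\Delta)$ are isolated from those of other clusters. They can use the edges of their cluster as extra bandwidth.

\subsection{Algorithm Description}

Assume $\Delta\ge\log^{200}n$ and $|L_v|=\Delta^2+1$ for all $v$. We use the following decomposition.

\begin{proposition}[{\cite[Definition 2.4 and Lemma 2.5]{FHN23}, with $\varepsilon=1/10$}]\label{prop:acd}
In $O(1)$ rounds, w.h.p., $V$ can be partitioned into \emph{sparse} nodes and \emph{almost-cliques} as follows. A sparse node $v$ has $|N^2(v)|\le(1-\Omega(1))\Delta^2$, or $N^2(v)$ spans $\Omega(\Delta^4)$ non-edges of $G^2$. An almost-clique $K$ has $|K|\le1.1\Delta^2$, and $|N^2(v)\cap K|\ge0.9\Delta^2$ for all $v\in K$.
\end{proposition}

Nodes of almost-cliques are \emph{dense}. Any two nodes of $K$ have at least $0.7\Delta^2$ common d2-neighbors in $K$. A node of $G$ is \emph{attached} to $K$ if it has more than $\Delta/2$ neighbors in $K$, which can hold for at most one $K$. A node $v\in K$ is \emph{inner} if all of $N[v]$ is attached to $K$. Let $p=\lfloor\Delta^{1/8}\rfloor$.

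\begin{quote}
\textbf{Algorithm} \alg{d2-List-Color}
\begin{enumerate}\itemsep0pt
\item Compute the decomposition and generate slack (Lemma~\ref{lem:slack}).
\item In each $K$, put aside a set $P_K$ of $p$ live inner nodes, or all of them if there are fewer.
\item Run \alg{Deal} on the other live dense nodes (Lemma~\ref{lem:deal}).
\item Color those that remain using their slack (Lemma~\ref{lem:slackcolor}).
\item Color the sets $P_K$ (Lemma~\ref{lem:aside}).
\item Color the live sparse nodes using their slack (Lemma~\ref{lem:slackcolor}).
\end{enumerate}
\end{quote}

\subsection{Support Functions: Finding and Trying Free Colors}

The first three tools work for every $\Delta$.

\paragraph{Trees.}
Consider node-disjoint rooted trees of depth $d$ in $G^2$, in which each non-root node knows a slot ending at its parent. Insert each relay between a parent and the children that use it. Every edge of $G$ then carries $O(1)$ tree edges. Hence broadcasts, sums and prefix sums take $O(d)$ rounds, and so does numbering a subset of each tree. Every almost-clique has such a tree of depth two, rooted at its node of least identifier, the \emph{leader}.

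\paragraph{Selecting free colors.}
The next procedure adapts the counting search of~\cite{FHN24}. Node $v$ picks from a universal family a hash function $h_v$ that is injective on $L_v$ and has range $[O(\Delta^4)]$. It sends the $O(\log n)$-bit description to its relays. For an interval $I$ of the range, let $f(I)=\sum_{c:\,h_v(c)\in I}z_v(c)$.

\alg{Select}$(i)$, for $1\le i\le d_v+1$, starts with $I$ equal to the whole range and maintains $1\le i\le f(I)$. It cuts $I$ into $B$ nearly equal parts $J_1,\dots,J_B$. The numbers $f_j=\max\{f(J_j),0\}$ sum to at least $f(I)$. It moves to the first $J_r$ with $f_1+\dots+f_r\ge i$, and subtracts $f_1+\dots+f_{r-1}$ from $i$. After $O(1+\log\Delta/\log B)$ steps it reaches a single point with $f=1$, which identifies a free color. Each step is injective, so distinct indices yield distinct free colors.

\paragraph{Basic trials.}
In a \emph{basic trial} on a set $A$ of live nodes, the nodes are ordered by $d_v$, with ties broken by identifier. They act independently. Each flips a fair coin, and on heads it runs a procedure that may produce a color, which it tries. The procedure must succeed with probability at least $1/2$. Given success, the color must be uniform on a set of at least $d_v+1$ free colors.

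\begin{lemma}\label{lem:trial}
For every $S\subseteq A$, the probability that all of $S$ is still live after $t$ basic trials is at most $e^{-t|S|/20}$.
\end{lemma}
\begin{proof}
It suffices to treat $t=1$. Let $\chi_u$ indicate heads at $u$. Let $\beta_v=\sum_u\chi_u/(d_v+1)$, summed over the earlier d2-neighbors $u\in A$ of $v$, and let $\beta=\sum_{v\in S}\beta_v$. Given the choices of all earlier nodes, $v$ stays live with probability at most $1-(1-\beta_v)/4\le e^{-(1-\beta_v)/4}$. So if $F$ indicates that all of $S$ stays live, then $E[Fe^{(|S|-\beta)/4}]\le1$.

Write $\beta=\sum_ub_u\chi_u$. Then $\sum_ub_u\le|S|$. Also $b_u\le1$, because $u$ has at most $d_u$ later d2-neighbors $v$ in $A$ and each has $d_v\ge d_u$. By convexity, $E[e^{\beta/4}]\le\exp(|S|(e^{1/4}-1)/2)\le e^{0.15|S|}$. Cauchy--Schwarz now gives $E[F]^2\le E[e^{(\beta-|S|)/4}]\le e^{-|S|/10}$.
\end{proof}

\paragraph{Readable tapes.}
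Newman's argument~\cite{New} lets us work with fully random hash functions.

\begin{lemma}\label{lem:tapes}
At the cost of $n^{-c}$ in error probability, we may assume that the random tape of a node can be read by every node that knows its identifier.
\end{lemma}
\begin{proof}
Draw a table with $T$ independent tapes for each possible identifier. A node uses a uniformly random one of its tapes, and appends the index to its identifier. For a fixed input, the error probability is a function of $nT$ independent table entries, each affecting it by at most $1/T$. Its mean is the error probability with readable tapes. By McDiarmid's inequality, it exceeds the mean by $n^{-c}$ with probability at most $\exp(-2T/n^{2c+1})$. There are $2^{\poly(n)}$ inputs, so some table with $T=\poly(n)$ works for all of them.
\end{proof}

\paragraph{Sampling from the palette.}
Call $q\le1/2$ a \emph{scale} for $v$ if $q|\Psi_v|=\Theta(1)$. A \emph{$q$-subset} contains each color independently with probability $q$. Such subsets are read from the tape of $v$.

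\begin{lemma}\label{lem:scale}
If $v$ knows $|\Psi_v|$ within a factor $2^R$, $R\ge2$, it finds a scale in $O(\log R)$ rounds, w.h.p.
\end{lemma}
\begin{proof}
By~\eqref{eq:z}, the number $m$ of odd entries of $z_v$ lies between $|\Psi_v|$ and $2|\Psi_v|$. The sum of $z_v$ over a $q$-subset is odd with probability $(1-(1-2q)^m)/2$. Using $O(\log n)$ subsets and one bit for each, $v$ estimates this probability within $0.01$ in $O(1)$ rounds. Binary search over $O(R)$ powers of two finds a $q$ whose estimate is at least $1/4$, while the estimate for $q/2$ is below $1/4$. Then $qm=\Theta(1)$.
\end{proof}

\begin{lemma}\label{lem:sample}
Given a scale and integers $\lambda\ge1$ and $\beta\ge2$, node $v$ can sample a color in $O(1+\log\lambda/\log\beta)$ rounds with messages of $O(\beta\lambda+\log\Delta)$ bits. The sampler succeeds with probability at least $1-2^{-\lambda}$. Given success, the color is uniform in $\Psi_v$.
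\end{lemma}
\begin{proof}
Start with a pool of $t_0=C\lambda$ independent $q$-subsets. A subset is \emph{good} if it meets the support of $z_v$ in exactly one color and that color is free. By~\eqref{eq:z} this has probability $\Omega(1)$. For large $C$, at least $\lambda$ subsets are good, except with probability $2^{-3\lambda}$.

To \emph{test} a subset modulo an odd prime $\pi$, take fresh uniform values $r(c)\in\mathbb F_\pi$ from the tape. With all sums over the subset, check that
\[
\sum z_v(c)\equiv1\qquad\text{and}\qquad\sum z_v(c)r(c)^2\equiv\Big(\sum z_v(c)r(c)\Big)^2 .
\]
Good subsets always pass. By~\eqref{eq:z}, a subset contains a color with $z_v(c)\le1-\pi$ with probability $O(1/\pi)$. Suppose it contains none, is not good, and passes the first check. Then the second check is a nontrivial quadratic equation in the $r(c)$, which holds with probability at most $2/\pi$. So the probability that a subset is not good and passes is $O(1/\pi)$.

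For $i\ge1$ let $t_i=\lceil\lambda/\beta^i\rceil$, and let $\pi_i$ be the least prime above $2^{C'\lambda/t_i}$. In stage $i$, we test the pool modulo $\pi_i$ and keep $t_i$ subsets that pass. This uses $O(t_{i-1}\log\pi_i)=O(\beta\lambda)$ bits. We stop when $t_i=1$.

Imagine that test $i$ is applied to all $t_0$ subsets. For large $C'$, the probability that at least $t_i/2$ of them pass without being good is at most $(O(t_0/(t_i\pi_i)))^{t_i/2}\le2^{-3\lambda}$. If this happens in no stage, then by induction the pool after stage $i$ has at least $\lceil t_i/2\rceil\ge t_{i+1}$ good subsets. There are at most $\lambda$ stages. So the last subset is good with probability at least $1-(\lambda+1)2^{-3\lambda}\ge1-2^{-\lambda}$, and we call this success.

On success, $\sum z_v(c)h_v(c)$ over the last subset reveals its free color. Permuting the free colors on the tape preserves the distribution of the tape and all test results. Hence this color is uniform.
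\end{proof}

\subsection{Properties of Almost-Cliques}

Let $\theta_v=\Delta^2-|N^2(v)|$. Define
\begin{align*}
\sigma_v&=\theta_v+\frac1{\Delta^2}\sum_{u\in N^2(v)}\big(|L_u\setminus L_v|+|N^2(v)\setminus N^2(u)|\big),\\
\rho(u,v)&=|L_u\triangle L_v|+|N^2(u)\triangle N^2(v)| .
\end{align*}
Under any partial coloring, $|\Psi_u\triangle\Psi_v|\le\rho(u,v)$. Sparse nodes have $\sigma_v=\Omega(\Delta^2)$. The following form of slack generation~\cite{EPS,CLP,HKNT} is proved in Appendix~\ref{app:deferred}.

\begin{lemma}\label{lem:slack}
There is an $O(1)$-round procedure, in which each node independently takes part with probability $1/15$, after which every node $v$ has slack $\Omega(\sigma_v)-O(\log n)$, w.h.p.
\end{lemma}

For $v\in K$, let $a_v=|K\setminus N^2(v)|$, and let $e_v$ count the dense d2-neighbors of $v$ outside $K$.

\begin{lemma}\label{lem:dense}
Let $v\in K$.
\begin{enumerate}\itemsep0pt
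\item $a_v,e_v\le3\sigma_v$, and $\sum_{u\in K}\rho(u,v)=O(\Delta^2\sigma_v)$.
\item If $v$ is not inner, then $|N^2(v)\cap K|\le\Delta^2-\Delta/2$.
\item If $v$ is inner, it has no inner d2-neighbor outside $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Lists have equal size and $|N^2(u)|\le|N^2(v)|+\theta_v$, so $\sum_{u\in N^2(v)}\rho(u,v)\le2\Delta^2\sigma_v$. A node of $K\setminus N^2(v)$ contributes at least $0.7\Delta^2$ to this sum, once for each common d2-neighbor with $v$. A node counted by $e_v$ has at most $0.1\Delta^2$ d2-neighbors in $K$, so it contributes at least $0.8\Delta^2$. This bounds $a_v$ and $e_v$. Each of the $a_v$ nodes $u\in K\setminus N^2(v)$ has $\rho(u,v)=O(\Delta^2)$, which gives the last bound.

2. We have $|N^2(v)\cap K|\le|N(v)\cap K|+\sum_{w\in N(v)}(|N(w)\cap K|-1)$, and one of these intersections has size at most $\Delta/2$.

3. The closed neighborhoods of two d2-neighbors share a node, and this node is attached to at most one almost-clique.
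\end{proof}

\subsection{Correctness of Deal}

Fix $K$. Let $A_K$ be its set of live nodes outside $P_K$, and let $m=|A_K|$. W.h.p.\ $m\ge|K|/2$. Number the nodes of $K$, and separately those of $A_K$. The leader's tape supplies a random map from the colors to $|K|$ \emph{buckets}, one owned by each node of $K$. It also supplies a uniform bijection $A_K\to[m]$, which gives each node of $A_K$ a \emph{rank}.

A node $u$ \emph{scans} a bucket by asking each relay for the colors of that bucket that appear on its slots. The scan \emph{overflows} if some relay has more than three. Otherwise $u$ learns all its free colors in the bucket, in $O(1)$ rounds.

\begin{quote}
\textbf{Algorithm} \alg{Deal}
\begin{enumerate}\itemsep0pt
\item Each $x\in K$ scans its own bucket and counts its free colors there. Call the count $n_x$, with $n_x=0$ on overflow.
\item By prefix sums, the nodes $x$ receive consecutive ranges of $n_x$ ranks, starting from $1$. Each announces its almost-clique, bucket and range to its neighbors.
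\item Each $u\in A_K$ asks its relays for the announcement in $K$ whose range contains its rank. If there is one, with the rank in position $i$, then $u$ scans that bucket and tries its $i$-th smallest free color there, if it finds one.
\end{enumerate}
\end{quote}

\begin{lemma}\label{lem:deal}
\alg{Deal} takes $O(1)$ rounds. W.h.p., for every $v\in K$, it leaves $O((\sigma_v+\log n)\log n)$ nodes of $A_K$ live.
\end{lemma}
\begin{proof}
Fix $v\in K$, and write $\bar\sigma=\sigma_v+\log n$. Fix the colors tried in the other almost-cliques, which do not depend on the randomness used in $K$. W.h.p.\ every list has $O(\log n)$ colors in every bucket. A given scan overflows with probability at most $\Delta\binom\Delta4|K|^{-4}\le\Delta^{-3}$.

Call the bucket of $x$ \emph{faulty} if the scan by $x$ overflows or the bucket meets $\Psi_x\triangle\Psi_v$. This event is a union of events of the form ``a given set of colors lies in the bucket'', of total probability at most $\Delta^{-3}+\rho(x,v)/|K|$. Different buckets need disjoint sets of colors, so these bounds multiply. By Proposition~\ref{prop:conc}(2) and Lemma~\ref{lem:dense}, w.h.p.\ $O(\bar\sigma)$ buckets are faulty. In the same way, each $u$ has only $O(\log n)$ buckets on which its scan would overflow.

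Each rank in the range of $x$ stands for one free color of $x$, in increasing order. Call it the \emph{reference color} of the rank. Reference colors are distinct. Since $|\Psi_v|\ge m-a_v$, we have $\sum_xn_x\ge m-O(\bar\sigma\log n)$. Declare a rank \emph{forbidden} for $u$ in any of the following cases:
\begin{itemize}\itemsep0pt
\item It lies in no range, or its bucket is faulty.
\item Its bucket overflows for $u$, meets $\Psi_u\triangle\Psi_v$, or has an owner outside $N^2(u)$.
\item Its reference color is tried by a d2-neighbor of $u$ outside $K$.
\end{itemize}
Both $a_u$ and $e_u$ are at most $3\sigma_v+\rho(u,v)$. So the set $F_u$ of forbidden ranks has size $O((\bar\sigma+\rho(u,v))\log n)$, and $\sum_u|F_u|/m=O(\bar\sigma\log n)$.

Now draw the ranks. Any $t$ given nodes all get forbidden ranks with probability at most
\[
\frac{\prod_u|F_u|}{m(m-1)\cdots(m-t+1)}\le\prod_u\frac{e|F_u|}m .
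\]
By Proposition~\ref{prop:conc}(2), w.h.p.\ $O(\bar\sigma\log n)$ nodes get a forbidden rank. Every other node tries its reference color, which is free for it. It fails only if a node of $K$ with a forbidden rank tries the same color, and each such node spoils at most one reference color.
\end{proof}

\subsection{Finishing the Coloring}

The next lemma ends with a multi-color trial in the style of~\cite{SW}.

\begin{lemma}\label{lem:slackcolor}
Let $A$ be a set of live nodes in which each $v\in A$ has slack $s_v\ge\max\{\Delta^{1/10},|N^2(v)\cap A|/\log^2n\}$. Then $A$ can be colored in $O(\ell\log\ell)$ rounds, w.h.p.
\end{lemma}
\begin{proof}
Here the degree of $v$ is its number of live d2-neighbors in $A$, and $s_v$ is its initial slack. Throughout, $s_v\le|\Psi_v|\le(1+\log^2n)s_v$. By Lemma~\ref{lem:scale}, a first scale costs $O(\ell)$ rounds, and refreshing it before a trial costs $O(\log\ell)$ rounds.

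We first run $O(\ell)$ basic trials, sampling with $\lambda=1$ and $\beta=2$. By Lemma~\ref{lem:trial} and Proposition~\ref{prop:conc}(2), each degree drops to at most $s_v/16$, w.h.p.

Let $\lambda^*=\lceil(\log\Delta)/40\rceil$. Suppose that each degree is at most $2^{-\lambda}s_v$, where $4\le\lambda<\lambda^*$. Every live node of $A$ samples with parameters $\lambda$ and $\beta=\lceil2\log n/\lambda\rceil$, and tries the result. Whatever the earlier nodes do, it fails with probability at most $2^{1-\lambda}$. By Proposition~\ref{prop:conc}(1), the degree of $v$ becomes at most $2^{2-2\lambda}s_v+O(\log n)\le2^{3-2\lambda}s_v$. Thus $\lambda-3$ doubles, and $O(\ell)$ trials reach $\lambda^*$. In the $j$-th trial from the end, $\log\beta=\Omega(j)$. So sampling costs $\sum_jO(1+\ell/j)=O(\ell\log\ell)$ rounds.

Now each degree is at most $\epsilon s_v$, where $\epsilon=2^{-\lambda^*}\le\log^{-5}n$. Each node runs $x=\lceil C\log n/\lambda^*\rceil$ samplers in parallel, with $\lambda=\lambda^*$ and $\beta=2$. This takes $O(\ell)$ rounds. It sends its samples to each relay $w$, hashed to $[\Delta^4]$ by a random function on the tape of $w$. These messages have $O(\log n)$ bits. The relay rejects a sample whose hash equals that of a color or sample of another node of $N[w]$. The node adopts a sample from its list that no relay rejects. The result is a proper coloring.

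Fix the samples of all nodes other than $v$, and the hash values of all colors used or sampled in $N^2(v)$. Reveal the samples of $v$ and their hash values one by one. With probability at least $1-\epsilon-x(\epsilon s_v+1)/s_v$, a sample is free and differs from all samples in $N^2(v)$ and all previous samples of $v$. Its hash values are then fresh, so it is rejected with probability at most $x/\Delta^2$. Each sample is therefore lost with conditional probability $O(x\epsilon)\le\sqrt\epsilon$. All $x$ are lost with probability at most $n^{-C/2}$.
\end{proof}

For the sets $P_K$ we use random groups, as in~\cite{FHN23}.

\begin{lemma}\label{lem:aside}
All sets $P_K$ can be colored in $O(1)$ rounds, w.h.p.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:dense}(3), different sets $P_K$ do not interact. Each node of $K$ picks one of $J=\lfloor\sqrt\Delta\rfloor$ types at random. W.h.p.\ every attached node has a neighbor in $K$ of each type, and any two nodes of $K$ have a common d2-neighbor in $K$ of each type. So each type has a spanning tree of depth two.

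Suppose the attached nodes hold vectors of $J$ numbers with $O(\log n)$ bits each. They can all learn the sum in $O(1)$ rounds. Each passes entry $j$ to one neighbor of type $j$, and the tree of that type adds these up and returns the total. In particular, attached nodes can publish $J$ messages.

The nodes of $P_K$ and all their relays are attached, and $p^3\le J$. So all $v\in P_K$ can run \alg{Select}$(i)$ with $B=p$, for all $i\le\min\{p,d_v+1\}$ at once. In each of the $O(1)$ steps they publish their intervals, and the relays contribute the counts. Each $v$ then has more free colors than d2-neighbors in $P_K$. These colors and the adjacency matrix of $G^2[P_K]$ are published in the same way. All nodes of $P_K$ then compute the same greedy coloring.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
It remains to check the hypothesis of Lemma~\ref{lem:slackcolor}. In Step~6 it holds because sparse nodes have slack $\Omega(\Delta^2)$. Let $A$ be the set colored in Step~4, and let $v\in A\cap K$. By Lemma~\ref{lem:slack}, $s_v\ge\Omega(\sigma_v)-O(\log n)$. Also, $s_v$ is at least the number of live d2-neighbors of $v$ outside $A$.

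If $v$ is inner, then $|P_K|=p$, so $s_v\ge p-a_v\ge p-3\sigma_v$. If $v$ is not inner, then by Lemma~\ref{lem:dense} it has at least $\Delta/2-\theta_v-e_v\ge\Delta/2-4\sigma_v$ sparse d2-neighbors. W.h.p.\ at least half of them, less $O(\log n)$, took no part in slack generation and are live. In both cases the bounds combine to $s_v=\Omega(p+\sigma_v)$, so $s_v\ge\Delta^{1/10}$. Finally, Lemma~\ref{lem:deal} gives
\[
|N^2(v)\cap A|\le e_v+O((\sigma_v+\log n)\log n)\le s_v\log^2n.\qedhere
\]
\end{proof}

\section{Algorithm for Small Degrees}\label{sec:low}

Now let $\Delta\le\polylog n$. We first shatter the graph into small components. On these we follow the \LOCAL{} strategy of Ghaffari and Grunau~\cite{GG23,GG24}, from which the exponent $5/3$ comes. One builds clusters of small radius such that each node sees few of them. The clusters thin out the candidate colors, and local rounding~\cite{GK,FGGKR} completes the choice.

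Two parts of this strategy need new constructions here. The clustering must be computed from sums along disjoint trees. Also, a node must recognize when two relays report the same neighbor or cluster, without receiving the identifiers.

A \emph{word} has $O(\ell)$ bits. We set
\[
n_0=\lfloor(\log n)/\ell\rfloor,\quad B=\lceil\log^{1/20}n\rceil,\quad k=\lceil\ell^{1/3}\rceil,\quad D=\lceil\ell/k\rceil,\quad\gamma=2^{24},\quad\tau=32k,\quad M=4\gamma^{\tau+1}.
\]
An edge carries $n_0\ge B^{16}$ words in $O(1)$ rounds. The number $M=2^{\Theta(k)}$ exceeds every fixed power of $\ell$, and every fixed power of $M$ is below $B$.

\subsection{Shattering and Short Names}

We run $t=C\ell$ basic trials, using \alg{Select}$(i)$ for a uniform $i\le d_v+1$. Each takes $O(1)$ rounds. The graph $G^2$ has at most $n\Delta^{4n_0}$ connected sets of $n_0$ nodes. By Lemma~\ref{lem:trial}, each stays live with probability at most $e^{-tn_0/20}$. Let $U$ be the set of nodes still live, and fix $H=G^2[U]$. For large $C$, w.h.p.\ all components of $H$ have fewer than $n_0$ nodes. Nodes keep forwarding messages after they are colored.

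The next lemma searches over evaluation points, as in~\cite{BG}.

\begin{lemma}\label{lem:names}
In $O(1)$ rounds, each node $w$ can compute a one-word \emph{name} that differs from the names of its d2-neighbors. It can also compute and announce a map $\eta_w$ from colors to words that is injective on $L_v$ for each $v\in N[w]$.
\end{lemma}
\begin{proof}
Read $O(\log n)$-bit strings as polynomials over $\mathbb F_q$, for a sufficiently large prime $q=\polylog n$. Suppose the nodes of $N[w]$ hold $\polylog n$ pairs of distinct strings. In total, these pairs agree at fewer than $q$ points, counted with multiplicity. Node $w$ runs a $B$-ary search that keeps an interval with fewer agreements than points. In $O(1)$ rounds it finds a point where all pairs differ.

For the name, pair the identifier of $w$ with that of each slot endpoint. The name is the point together with the value of $w$'s identifier there. For $\eta_w$, use all pairs of colors from a common list, and evaluate colors at the point.
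\end{proof}

Each $u\in U$ draws a random \emph{key} of $b(1)$ bits, where $b(t)=\lceil C\log n/t\rceil+2\ell$. In a given component, the probability that $t$ nodes repeat the $b(t)$-bit prefix of an earlier node is at most $(n_0^22^{-b(t)})^t\le n^{-C}$. So w.h.p., for all $t\le2n_0$ and every set $X$ of nodes in one component,
\begin{equation}\label{eq:keys}
|X|-\#\{\text{$b(t)$-bit prefixes of keys in }X\}<t .
\end{equation}
We assume this from now on. It allows a form of amortized equality testing~\cite{FKNN,HPZ}, proved in Appendix~\ref{app:deferred}.

\begin{lemma}\label{lem:group}
Suppose each $u\in U$ holds the key of some node of its component. In $O(\ell)$ rounds, each $v\in U$ can group its slots ending in $U$ according to the key held by the endpoint. Each relay learns the group numbers of its slots, and $v$ learns which groups occur at each relay.
\end{lemma}

We first apply this with each node holding its own key. Then $v$ picks one \emph{primary slot} for each of its $H$-neighbors.

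\subsection{Clustering}

We use one rounding lemma twice. Consider a multigraph with nonnegative edge weights $\beta_e$. In an \emph{exchange}, each vertex announces a state and then learns some sums over its incident edges. Each term is $\beta_e$ times a number in $\{-1,0,1\}$ determined by the states of the two ends.

\begin{lemma}\label{lem:signs}
Let $\delta\in(0,1)$. Suppose that adjacent vertices have distinct $b$-bit labels, and that each vertex $x$ knows a real number $\alpha_x$. In $O(1/\delta+\log^*b)$ exchanges, the vertices can choose signs $\xi_x\in\{-1,1\}$ with
\[
\sum_x\alpha_x\xi_x+\sum_{e=xy}\beta_e\xi_x\xi_y\le\delta\sum_e\beta_e
\]
on every component. An exchange uses states of $O(b+\log(1/\delta))$ bits and $O(b/\delta^2)$ sums per vertex.
\end{lemma}

This is essentially the rounding step of~\cite{GK,FGGKR}. Appendix~\ref{app:signs} proves it in this form. Our clusters are defined by head starts, as in~\cite{MPX,GG24}.

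\begin{lemma}\label{lem:cluster}
In $O(D\ell\log^*n)$ rounds, $U$ can be partitioned into clusters so that the $H$-neighbors of each node lie in at most $M^3$ clusters. Each cluster is contained in its own tree of depth $O(D)$ in $H$. These trees form $O(D)$ families, each consisting of node-disjoint trees.
\end{lemma}
\begin{proof}
Each $x\in U$ has a head start $y_x$, initially $0$, and all nodes start \emph{active}. The algorithm runs in epochs of $\tau$ steps. In a step, each $x$ picks a sign $\xi_x$ and increases $y_x$ by one if $\xi_x=1$.

\emph{Start of an epoch.}
Let $h(u)=\max_x(y_x-k\dist_H(x,u))$. The \emph{center} of $u$ is the maximizer with least key. The nodes with a given center form a \emph{cell}. A shortest path from $u$ to its center stays in the cell, so each cell has a shortest-path tree. We will see that there are $O(\ell)$ steps in all. Since $h\ge0$, the trees have depth $O(D)$. They are found in $O(D)$ rounds by forwarding the best offer.

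The \emph{nickname} of a center is the $b(M^2)$-bit prefix of its key. A node $v\in U$ is \emph{crowded} if the centers of its $H$-neighbors have at least $M$ distinct nicknames. It finds this out by receiving up to $M$ distinct nicknames from each relay. A crowded $v$ fixes a set $S_v$ of $M$ such centers with distinct nicknames, and one slot leading into each of their cells.

An active node with no crowded $H$-neighbor \emph{retires}. The nodes of one cell that retire in this epoch form a cluster, whose tree is that of the cell. Every other active node $u$ chooses a crowded $H$-neighbor $v(u)$.

If an $H$-neighbor of $v$ retires, then $v$ is not crowded. By~\eqref{eq:keys}, the $H$-neighbors of $v$ then lie in fewer than $M+M^2$ cells. Over $O(D)$ epochs, $v$ thus sees at most $M^3$ clusters. It remains to choose the signs so that all nodes retire within $O(\ell)$ steps.

\emph{The potential.}
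Fix a component of $H$. If an epoch starts after $t$ steps, let
\[
\Phi=\sum_{u\text{ active}}\gamma^{3t/4-h(u)}+\sum_x\phi_x,\qquad\text{where }\phi_x=2^{y_x}(2/3)^t .
\]
Initially $\Phi\le2n_0$, and we show that $\Phi$ never increases. Then any active $u$ satisfies
\[
3t/4-\log(2n_0)\le h(u)\le\max_xy_x\le0.6\,t+\log(2n_0),
\]
which forces $t\le14\log(2n_0)=O(\ell)$.

Within the epoch, let $g_x$ be $\gamma$ raised to the gain of $y_x$ since the epoch began. For each chosen crowded node $v$, after $j$ steps of the epoch, put
\[
Z_v=\sum_{x\in S_v}g_x,\qquad\psi_v=\Big(\frac\gamma8\Big)^j\frac M{Z_v}\sum_{u:\,v(u)=v}\gamma^{3t/4-h(u)} .
\]
Here $t$ and $h$ refer to the start of the epoch, while $\phi_x$ is updated in every step. At $j=0$ we have $\sum\psi_v+\sum\phi_x\le\Phi$.

At $j=\tau$, some $x\in S_v$ has gained at least $\log_\gamma(Z_v/M)$. If $v(u)=v$, this $x$ was the center of a node within distance two of $u$ in $H$. So the new value $h'(u)$ is at least $h(u)-4k+\log_\gamma(Z_v/M)$. Since $\gamma^{3\tau/4+4k}=(\gamma/8)^\tau$, the next value of $\Phi$ is at most $\sum\psi_v+\sum\phi_x$. It thus suffices that no step increases this sum.

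\emph{One step.}
Primes denote values after the step. We have $\phi'_x=\phi_x(1+\xi_x/3)$. Let $X_v=\sum_{x\in S_v}g_x\xi_x/Z_v$, so that $Z'_v/Z_v=1+(\gamma-1)(1+X_v)/2$. This ratio is at least $\gamma/4$ if $X_v\ge-1/2$, and it is always at least $1$. Hence $Z_v/Z'_v\le4/\gamma+4X_v^2$, and $\psi'_v\le\psi_v(1+\gamma X_v^2)/2$.

Let $c_v$ be $\psi_v/Z_v^2$ rounded up to a power of two. It suffices to achieve
\[
\frac\gamma2\sum_vc_v\Big(\sum_{x\in S_v}g_x\xi_x\Big)^2+\frac13\sum_x\phi_x\xi_x\le\frac12\sum_v\psi_v .
\]
As $g_x\le\gamma^\tau$ and $Z_v\ge M$, the diagonal terms total at most $(\gamma^{\tau+1}/M)\sum\psi_v=\frac14\sum\psi_v$. The cross terms define a multigraph on the centers, of total weight at most $\gamma\sum\psi_v$. Adjacent centers have distinct nicknames. Lemma~\ref{lem:signs} with $\delta=1/(4\gamma)$ gives the signs.

\emph{Implementation.}
In an exchange, each center broadcasts its state and $g_x$ in its cell. Each chosen crowded node receives $M$ of these through its slots. It returns its share of the sums, which are added up in the cells. All weights are integer multiples of $2^{-O(\ell)}$ of size $2^{O(\ell)}$, so each sum is a word. An edge carries $O(Mb(M^2)\ell)=O(\log n)$ bits. So an exchange takes $O(D)$ rounds, and a step takes $O(D\log^*n)$ rounds.
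\end{proof}

We now apply Lemma~\ref{lem:group} with each node holding the key of the center it had when it retired. Together with the epoch of retirement, this groups the slots of each node by cluster. We also number the nodes of each cluster. This takes $O(\ell+D^2)$ rounds.

\subsection{Coloring the Components}

Let $a=M^4B^{10}$. Each live node will hold $a$ candidate colors, called \emph{tokens}. Within a cluster, a token is identified by an element of $[n_0]\times[a]$. Clusters thin out their tokens with the following family.

\begin{lemma}\label{lem:family}
There are maps $\kappa_1,\dots,\kappa_{B^4}:[n_0]\times[a]\to[B]$ with the following property. For every set $Y\subseteq[n_0]\times[a]$ and every $j\in[B]$, fewer than $B^2$ indices $r$ have $|Y\cap\kappa_r^{-1}(j)|>3|Y|/B+\ell$.
\end{lemma}
\begin{proof}
Choose the maps at random, and let $\mu=|Y|/B$. The count $Z=|Y\cap\kappa_r^{-1}(j)|$ has $E[2^Z]\le e^\mu$. So it exceeds $3\mu+\ell$ with probability at most $2^{-\mu-\ell}$. As $B^4\le2^\ell$, this happens for $B^2$ indices with probability at most $2^{-\mu B^2}=2^{-B|Y|}$. Finally, $B\sum_{y\ge1}(n_0a)^y2^{-By}<1$.
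\end{proof}

\begin{lemma}\label{lem:fraction}
In $O(D+k^2)$ rounds we can color a constant fraction of the live nodes of every component of $H$, w.h.p.
\end{lemma}
\begin{proof}
Fix a component with $m$ live nodes.

\emph{Creating tokens.}
Using its primary slots, a live node $v$ learns its number $d\le d_v$ of live $H$-neighbors. It picks $a$ indices from $[d+1]$. It does so cyclically if $d+1\le a$, and independently and uniformly otherwise. Its tokens are the free colors that \alg{Select} returns for these indices. This takes $O(1)$ rounds.

We define a digraph on the tokens. Let $u$ be an earlier live $H$-neighbor of $v$, and let $w$ be the relay of the primary slot of $v$ for $u$. A token of $v$ has an arc to each token of $u$ with the same $\eta_w$-value. Both nodes send these values to $w$, which handles the arcs. We discard the tokens with more than $4a$ such out-arcs. We then add an arc from each token to each lower-numbered token of the same node. Any independent set of tokens extends the coloring properly.

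Since $\eta_w$ is injective on $L_v$, each of the at most $ad$ tokens of earlier neighbors matches at most one color of $v$. In the cyclic case, each color occurs at most $2a/(d+1)$ times. So $v$ has at most $2a^2$ arcs to other nodes, and it discards at most half of its tokens. In the random case, each token is discarded with probability at most $1/4$, given all earlier choices. This case occurs only if $m>a$, and then $am\ge M^8\log n$. By Proposition~\ref{prop:conc}(1), w.h.p.\ the remaining set $T$ has $|T|\ge am/4$. Its out-degrees are at most $\omega=5a$.

\emph{Thinning.}
Each cluster $\mathcal C$ picks a pair $(r,j)$ and keeps its tokens in $\kappa_r^{-1}(j)$. There is one test for each token of $T$ and each cluster $\mathcal C$ in which that token has a nonempty set $Y$ of out-neighbors. The test fails if $\mathcal C$ keeps more than $3|Y|/B+\ell$ tokens of $Y$. The cluster maximizes the number of tokens it keeps minus the number of its tests that fail. Afterwards, tokens with a failed test are discarded.

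There are at most $(M^3+1)|T|$ tests. Averaging over $(r,j)$ and using Lemma~\ref{lem:family}, at least
\[
|T|/B-(M^3+1)|T|/B^2\ge|T|/(2B)
\]
tokens survive. Their out-degrees are at most $3\omega/B+(M^3+1)\ell$. This is at most $4\omega/B$ whenever $\omega\ge M^4B$. We thin ten times, replacing $\omega$ by $4\omega/B$ each time. Then $\omega=O(M^4)$ and $|T|/\omega=\Omega(m)$.

To evaluate the tests, each relay sends $v$ one count per token, cluster and pair $(r,j)$. These are at most $a(M^3+1)B^5\le B^{16}$ words. Node $v$ passes $B^5$ failure counts to each adjacent cluster through one slot. The clusters add up their counts on their trees and broadcast their choices. All $O(D)$ families of trees together need $O(DB^5)$ words per edge. So thinning takes $O(D)$ rounds.

\emph{Rounding.}
Let $s=\lceil\log(6\omega)\rceil=O(k)$ and $T_0=T$. We build sets $T_0\supseteq\dots\supseteq T_s$. Let $e(T_i)$ count the arcs inside $T_i$, and put
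\[
p_i=2^{i-s},\qquad\nu_i=(1+1/s)^{s-i},\qquad W_i=p_i|T_i|-\nu_ip_i^2e(T_i).
\]
Since $\nu_0\le3$, we have $W_0\ge p_0|T|/2=\Omega(m)$.

Apply Lemma~\ref{lem:signs} to the undirected graph on $T_i$, with unit weights, $\delta=1/s$ and $\alpha_x=\deg_{T_i}(x)-1/(\nu_{i+1}p_i)$. The label of a token is its number together with the name of its node. Let $T_{i+1}$ be the set of tokens with sign $1$. Expanding $p_{i+1}\mathbf 1[x\in T_{i+1}]=p_i(1+\xi_x)$ gives
\[
W_{i+1}=p_i|T_i|-\nu_{i+1}p_i^2\Big(e(T_i)+\sum_x\alpha_x\xi_x+\sum_{xy}\xi_x\xi_y\Big)\ge W_i .
\]
Deleting the tail of every arc in $T_s$ leaves an independent set of size at least $W_s=\Omega(m)$.

An exchange needs $a\cdot\poly(\ell)$ words per edge, hence $O(1)$ rounds. So rounding takes $O(s(s+\log^*n))=O(k^2)$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Shattering, naming and grouping take $O(\ell+D^2)$ rounds, and clustering takes $O(D\ell\log^*n)$ rounds. Then $O(\log n_0)=O(\ell)$ applications of Lemma~\ref{lem:fraction} color all nodes, in $O(\ell(D+k^2))$ rounds. Both $D$ and $k^2$ are $O(\ell^{2/3})$.
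\end{proof}

Since $\sum_{w\in N(v)}\deg(w)\le\Delta^2$, Theorems~\ref{thm:high} and~\ref{thm:low} together prove Theorem~\ref{thm:main}.

\appendix

\section{Choosing Signs (Lemma~\ref{lem:signs})}\label{app:signs}

\begin{proof}
Let $W$ be the total weight of a component. We reduce the number of labels as in~\cite{Kuhn,KS,BEG,GK}. An edge is \emph{lost} once its ends have the same label.

\emph{From $2^b$ to $O(\delta^{-8})$ labels.}
Given $m$ labels and a parameter $\epsilon$, take a prime $q$ between $\lceil\log m\rceil/\epsilon$ and twice that. Read the bits of each label as a polynomial over $\mathbb F_q$. Each vertex picks the point that minimizes the weight of its edges to differently labeled neighbors with the same value there. This is at most an $\epsilon$ fraction of its incident weight. Its new label is the point together with the value. This exchange uses $q$ sums, leaves $q^2$ labels, and loses weight at most $\epsilon W$.

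Do this once with $\epsilon=\delta/4$. Then repeat it with $\epsilon=\delta/(4\log m)$ while $m>C\delta^{-8}$. For large $C$, each repetition leaves $O(\delta^{-2}\log^4m)\le\sqrt m$ labels. So there are $O(1+\log^*b)$ repetitions, and their losses are bounded by a geometric series with sum at most $\delta W/4$. In every exchange $q=O(b/\delta^2)$.

\emph{Down to $O(1/\delta)$ labels.}
Take a prime $q=O(1/\delta)$ with $q\ge68/\delta$ and $q^9\ge C\delta^{-8}$. Represent the labels by distinct monic polynomials of degree nine over $\mathbb F_q$. In step $i\in\mathbb F_q$, each undecided vertex proposes its value at $i$.

An edge to a differently labeled neighbor \emph{blocks} the vertex if that neighbor proposes the same value or has already decided on it. The vertex decides on its proposal if at most a $17/q$ fraction of its incident weight blocks it. An edge blocks it in at most $8+9$ steps, so every vertex decides. A newly lost edge blocked one of its ends when that end decided. So the loss is at most $34W/q\le\delta W/2$.

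\emph{Signs.}
Process the $q$ classes in order. Vertex $x$ picks $\xi_x$ so that $\xi_x(\alpha_x+\sum_{e=xy}\beta_e\xi_y)\le0$, where the sum is over edges to earlier classes. This accounts for all terms except those of edges inside a class. Those edges weigh at most $\delta W$.
\end{proof}

\section{Concentration Bounds}

\begin{proposition}\label{prop:conc}
The following hold w.h.p.
\begin{enumerate}\itemsep0pt
\item Let $X$ be a sum of $[0,1]$-valued variables revealed one by one. Let $\mu$ be the sum of their expectations, each conditioned on what was revealed before it. Then $\mu/2-O(\log n)\le X\le2\mu+O(\log n)$.
\item If events $E_i$ satisfy $\Pr[\bigcap_{i\in S}E_i]\le\prod_{i\in S}p_i$ for all $S$, then $O(\sum_ip_i+\log n)$ of them occur.
\end{enumerate}
\end{proposition}
\begin{proof}
For the first claim, apply Markov's inequality to the supermartingales $e^{X-(e-1)\mu}$ and $e^{(1-1/e)\mu-X}$. For the second, at least $t$ events occur with probability at most $(\sum_ip_i)^t/t!$.
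\end{proof}

\section{Deferred Proofs}\label{app:deferred}

\subsection{Deferred Proof of Section~\ref{sec:high}}

\begin{proof}[Proof of Lemma~\ref{lem:slack}]
Let $Q=\Delta^2+1$. Each node joins round one with probability $1/30$, round two with probability $1/30$, and otherwise neither. In its round, it tries a uniform color from its list. All bounds below hold w.h.p., by Proposition~\ref{prop:conc}(1).

Fix $v$. Let $Z$ be the set of $u\in N^2(v)$ with $|L_u\setminus L_v|>Q/4$. For $u\in N^2(v)$, put
\[
Y_u=N^2(v)\setminus(N^2(u)\cup Z),\qquad r_u=|L_u\setminus L_v|+|Y_u| .
\]
Since $\Delta^2|Z|\le4\sum_u|L_u\setminus L_v|$, we have $\sum_ur_u\ge\Delta^2(\sigma_v-\theta_v)/5$.

First reveal who joins which round. Every d2-neighborhood has at most $Q/12$ nodes of each round. Each $Y_u$ has $\Omega(|Y_u|)-O(\log n)$ nodes of round one. The sum of $r_u/Q$ over the nodes $u$ of round two is $\Omega(\sigma_v-\theta_v)-O(\log n)$.

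\emph{Round one.}
Let $W_u$ be $\Psi_u\setminus\Psi_v$ after this round. We claim that $|W_u|\ge\Omega(r_u)-O(\log n)$. In expectation, the d2-neighbors of $u$ try at most $|L_u\setminus L_v|/12$ colors of $L_u\setminus L_v$. Hence $|W_u|\ge|L_u\setminus L_v|/2-O(\log n)$. This proves the claim for $u\in Z$, where $r_u\le5|L_u\setminus L_v|$.

For $u\notin Z$, reveal the choices in $N^2(u)$ first, and then all others in order. A node $y\in Y_u$ of round one has $|L_y\cap L_u|\ge Q/2$. At its turn, at most $Q/4$ colors have been revealed in $N^2(y)\cup N^2(u)\cup N^2(v)$. So with probability at least $1/4$ it picks a color of $L_u$ outside these. It then keeps that color, which is a new element of $W_u$. Thus $|W_u|\ge\Omega(|Y_u|)-O(\log n)$, and the claim follows.

\emph{Round two.}
The d2-neighbors of $u$ try at most $|W_u|/2+O(\log n)$ colors of $W_u$. Reveal the choices in order. A node $u\in N^2(v)$ of round two keeps a color of $W_u$ with conditional probability at least $(|W_u|/2-O(\log n))/Q$. Hence $\Omega(\sigma_v-\theta_v)-O(\log n)$ nodes do so. Each of them removes a live d2-neighbor of $v$ without shrinking $\Psi_v$. The initial slack of $v$ was $\theta_v+1$, which completes the proof.
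\end{proof}

\subsection{Deferred Proof of Section~\ref{sec:low}}

\begin{proof}[Proof of Lemma~\ref{lem:group}]
Each node sends the key it holds to its neighbors, so relays know the keys on their slots. Fix $v$ and start with a single group. Let $t$ run down through the powers of two, from the least one that is at least $n_0$ to $1$. Stage $t$ refines the groups according to the $b(t)$-bit prefixes of the keys. By~\eqref{eq:keys}, the last stage gives the desired grouping. We implement each stage in $O(1)$ rounds.

Before stage $t$, the number of distinct keys exceeds the number of groups by less than $2t$, again by~\eqref{eq:keys}. So fewer than $2t$ groups can split, and together they contain fewer than $4t$ keys.

Node $v$ learns the size $n_g$ of each group $g$, using $n_0$ words per relay. It picks a relay at which $g$ occurs and tells it $n_g$. That relay picks a representative slot. Read the prefix on a slot as an integer $y$, and let $y_g$ be the value on the representative. For $j\in\{1,2\}$, let
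\[
e^{(j)}_g=\sum_{\text{slots in }g}y^j-n_gy_g^j .
\]
Then $\sum(y-y_g)^2=e^{(2)}_g-2y_ge^{(1)}_g$. So $g$ splits exactly when one of these two numbers is nonzero.

Each vector $e^{(j)}$ has fewer than $2t$ nonzero entries, and is a sum of vectors known to the relays. Take a prime of $O(b(t))$ bits that exceeds $n_0$ and $\Delta^24^{b(t)}$. Modulo this prime, each relay multiplies its vectors by the Vandermonde matrix $(g^i)_{0\le i<4t,\;g\in[n_0]}$ and sends the results to $v$. Any set of at most $4t$ columns is linearly independent, so $v$ recovers which groups split.

It announces these groups, and each relay sends its fewer than $4t$ distinct prefixes in them. Node $v$ replies with the new group numbers. Every edge carries $O(tb(t)+n_0\ell)=O(\log n)$ bits in the stage.
\end{proof}

\end{document}
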